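# A CUBE ROOT BARRIER FOR VC CLASSES

Claude

*Autonomous unpublished manuscript*

*We study estimators that depend on a sample only through the member of a countable class of sets that contains the most observations, with ties broken by a fixed order. In a smooth one-parameter model with bounded score, no such estimator based on a VC class converges faster than $(n\log n)^{-1/3}$ on a set of parameter values of positive measure. No condition is placed on the shape of the sets or on the population criterion. The rate is exact: for one simple model we construct a single VC class all of whose maximizers converge at rate $(n\log n)^{-1/3}$, at every parameter value. Under the same conditions on the model, no Donsker class of sets yields the rate $n^{-1/2}$ on a set of positive measure.*

*Key words and phrases.* Cube root asymptotics, sharp-edge effect, VC class, Donsker class, empirical risk minimization, stability, generalized random energy model.

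## 1. Introduction.

Estimators that maximize a count tend to be slow. Chernoff (1964) found the rate $n^{-1/3}$ for the center of the most populated interval of a given length. Kim and Pollard (1990) obtained the same rate for translates of suitable convex sets, the maximum score estimator and several related statistics. They traced it to what they called a sharp-edge effect: the increments of an indicator function have variances that are linear, rather than quadratic, in the change of parameter.

Their theorem assumes a quadratic population criterion, a limiting covariance kernel and a small envelope. It does not say whether a better designed family of sets could escape the cube root. Minimax bounds, such as those of Mammen and Tsybakov (1999) and Merkl and Mohammadi (2007), do not settle the question either. They derive slow rates from the size of a nonparametric model, whereas Chernoff's estimator is slow even in a logistic location family. The familiar faster procedures change the form of the criterion, by smoothing the edge (Horowitz, 1992) or by counting pairs of observations (Sherman, 1993).

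In this paper we find the best rate available when the edge is kept and the sets form a VC class. Let $\mathscr A$ be a countable class of measurable subsets of a standard Borel space, listed in a fixed order. Write $\hat A_n$ for the first set in the list that contains the largest number of $n$ independent observations. The observations come from a distribution $P_t$ with density $p_t$, where $t\in T=[-\frac12,\frac12]$.

**1.1. MAIN THEOREM.** *Suppose there is a constant $\kappa\ge1$ such that, for parameter values in $T$,*

(i) $|p_t-p_s|\le\kappa|t-s|(p_t+p_s)$;

(ii) $\int|p_{t+r}-2p_t+p_{t-r}|\le\kappa r^2$.

*Let $\theta_n$ be any real function on $\mathscr A$, and put*
$$I_n(\varepsilon)=\int_T\mathbb P_t\{|\theta_n(\hat A_n)-t|\le\varepsilon\}\,dt .$$
*If $\mathscr A$ has VC dimension at most $v$, where $v\ge1$, then*
$$I_n(\varepsilon)\le C(\kappa\varepsilon)^{1/2}(nv^2\log n)^{1/6}\qquad\text{for }n\ge2,\ \varepsilon\ge\sqrt{v/n},$$
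*with $C$ a universal constant. If $\mathscr A$ is a $P_0$-Donsker class, then $I_n(M/\sqrt n)\to0$ for every $M$.*

For a VC class, therefore, an error of order $o_p((n\log n)^{-1/3})$ is possible only on a Lebesgue null set of parameters. The logarithm cannot be removed.

**1.2. THEOREM.** *There exist a model satisfying* (i) *and* (ii), *a VC class of sets and a real function $\theta$ on that class, none depending on $n$, with the following properties for every $t\in T$. The measure $P_t$ has a unique maximizer $B_t$ in the class, $\theta(B_t)=t$, and*
$$\sup\{|\theta(A)-t|:\ A\text{ maximizes the count}\}=O_p\big((n\log n)^{-1/3}\big).$$
*The last assertion also holds for a countable subclass.*

If an uncountable class has a countable subclass that attains the maximum count, the main theorem applies to one legitimate choice of maximizer. Hence no result that covers all maximizers, as that of Kim and Pollard does, can give a better rate in these models. Some restriction on ties is needed, since for the class of singletons and a continuous distribution the maximizers reproduce the whole sample. Condition (i) excludes change-point models. We do not claim that the power of $v$, or the assertion for Donsker classes, is best possible.

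The proof shows that $\hat A_n$ usually stays exactly the same when $t$ moves by much less than $(n\log n)^{-1/3}$. The closest earlier result that we know is due to Caponnetto and Rakhlin (2006). They showed that the $o(n^{-1/2})$-almost minimizers of empirical risk over a Donsker class have vanishing $L^2$ diameter. That controls large jumps when $o(\sqrt n)$ observations are changed. We must exclude jumps of every size, because $\theta_n$ is arbitrary, and we must change about $n^{2/3}$ observations.

Section 2 treats stability of the maximizer, and Section 3 supplies the empirical process bounds. The main theorem is proved in Section 4. Section 5 concerns a Gaussian process on a tree. Section 6 gives two applications and the construction for Theorem 1.2.

A rough calculation explains the rate. For a VC class, the chance that a set at distance about $w$ from the maximizer comes within one observation of it is at most of order $\sqrt{(\log n)/(nw)}$. Moving $t$ by $r$ shifts the difference between the two counts by at most about $nrw$. At a typical $t$ the relevant shift is also at most about $nr^2$, because such shifts accumulate as $t$ crosses $T$. The product of shift and chance is largest at $w=r$, where it equals $\sqrt{nr^3\log n}$. The logarithm can be exploited because the largest of $n^c$ independent counts, each with mean and variance $nw$, fluctuates by only about $\sqrt{nw/\log n}$.

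We identify sets with their indicator functions and write expectations as linear functionals. The letter $C$ denotes constants that may change from line to line.

## 2. Stability of the maximizing set.

Fix $n\ge8$ and a probability measure $R$. A *criterion* is a function $s$ on $\mathscr A$ that takes finitely many values. Say that $B$ *beats* $A$ if $s(B)>s(A)$, or if the values are equal and $B$ comes first. The *selection* is the set that beats all others. A point $x$ with weight $u$ contributes $uA(x)$ to $s(A)$. The basic property of a count is:

(2.1) If raising the weight of $x$ changes the selection from $A$ to $B$, then $x\in B\setminus A$.

Call $B\ne A$ a *rival* of the selection $A$ if it would beat $A$ after $s(B)$ was raised by 1. When a change of at most 1 in one weight alters the selection, the new selection is a rival. Conversely, if $B$ is a rival, the selection is altered by adding unit weight at a point of $B\setminus A$, or by removing unit weight at a point of $A\setminus B$.

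Let $\xi_1,\xi_2,\dots$ be independent with distribution $R$, and put $N_kf=\sum_{i\le k}f(\xi_i)$. An *offset* is a nonrandom criterion $b$ with values in $[0,n/8]$. Write $A^{(k)}$ for the selection under $N_kA+b(A)$. Define
$$\phi(w)=n\sup\mathbb P\{A^{(k)}\ne A^{(k-1)},\ R(A^{(k)}\triangle A^{(k-1)})\le w\},$$
the supremum running over all offsets and all $k$ with $n/2\le k\le n+1$. Also define
$$\Omega(w)=\max_{k\le n+1}\mathbb P\sup_{R(A\triangle B)\le w}|(N_k-kR)(A-B)|,\qquad\psi=\phi+\Omega .$$

The first lemma localizes the known identity between stability and overfitting; compare Bousquet and Elisseeff (2002).

**2.2. LEMMA.** *We have $\phi(1)\le8\Omega(1)$. Suppose also that each $A$ is assigned a function $\pi_A$ with values in $[0,1]$, in such a way that*

(i) *$|\pi_A-\pi_B|\le\frac12$ everywhere when $R(A\triangle B)\le w$;*

(ii) *$R|A-\pi_A|\le\eta$ for every $A$;*

(iii) *$\mathbb P\sup_A(N_k-kR)(A-\pi_A)\le H$ for $k\le n+1$.*

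*Then $\phi(w)\le4H+32\eta\,\Omega(1)$.*

PROOF. Write $A=A^{(k-1)}$ and $B=A^{(k)}$. The set $B$ is a symmetric function of the observations, and $A$ is independent of $\xi_k$. For any uniformly bounded family of functions indexed by $\mathscr A$, it follows that
$$\mathbb P(N_k-kR)f_B=k\,\mathbb P\big[f_B(\xi_k)-f_A(\xi_k)-Rf_B+Rf_A\big].$$

First take the indicator functions. The left side is at most $\Omega(1)$. By (2.1), $B(\xi_k)-A(\xi_k)$ is the indicator of $\{A\ne B\}$. On that event $N_kB-N_kA\le1+n/8$, so
$$k\,\mathbb P(RB-RA)\le(1+n/8)\,\mathbb P\{A\ne B\}+\Omega(1).$$
Thus $(k-1-n/8)\mathbb P\{A\ne B\}\le2\Omega(1)$. The coefficient is at least $n/4$, which gives the first assertion.

Now take $f_A=A-\pi_A$. When $A\ne B$,
$$f_B(\xi_k)-f_A(\xi_k)=1-\pi_B(\xi_k)+\pi_A(\xi_k).$$
This quantity is nonnegative, and it is at least $\frac12$ if $R(A\triangle B)\le w$. Hence
$$\tfrac12k\,\mathbb P\{A\ne B,\ R(A\triangle B)\le w\}\le H+2\eta k\,\mathbb P\{A\ne B\}.$$
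Multiply by $2n/k$ and use the first assertion. □

Distant rivals are rare, because each of them creates many ways to alter the selection. Ota (2026) gives related bounds for near-maximizers of Gaussian processes.

**2.3. LEMMA.** *For $n/2\le k\le n$ and any offset, the probability that $A=A^{(k)}$ has a rival $B$ with $R(A\triangle B)>w$ is at most*
$$\delta(w)=\sum_{i\ge0}\frac{3\psi(2^{i+1}w)}{n2^iw}.$$

PROOF. Let $\Delta$ be the supremum of $R(A\triangle B)$ over the rivals. It suffices to show that $\mathbb P\{w<\Delta\le2w\}\le3\psi(2w)/(nw)$.

Consider changes of the selection to a different set within distance $2w$. Let $\alpha$ be the $R$ measure of the points whose addition causes such a change, and let $\beta$ be the number of observations whose removal does. Then $\mathbb P\alpha\le\phi(2w)/n$ and $\mathbb P\beta\le k\phi(2w)/n$. Let $D$ be the random supremum that appears in $\Omega(2w)$.

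If $w<\Delta\le2w$, choose a rival $B$ at distance greater than $w$. Then $\alpha\ge R(B\setminus A)$ and
$$\beta\ge N_k(A\setminus B)\ge N_kA-N_kB\ge kR(A\setminus B)-kR(B\setminus A)-D.$$
Consequently $2k\alpha+\beta+D>kw$. Markov's inequality finishes the proof. □

We now add many observations at once.

**2.4. THEOREM.** *Let $l\le n/8$. Let $N$ count a sample of size $n-l$ from $R$, and let $N'$ count an independent sample $\zeta_1,\dots,\zeta_l$ from a distribution $Q\le2R$. Write $A_u$ for the selection under $N+uN'$, and put $G=N'A_1-N'A_0$. Then $G\ge0$, and for $S\ge1$ and $w>0$,*
$$\mathbb P\{A_0\ne A_1,\ G\le S\}\le4S\delta(w)+8(l/n)\psi(w).$$

PROOF. If $u<u'$ and $A_u\ne A_{u'}$, then $N'A_u<N'A_{u'}$. In particular $G\ge0$. The convex function $\max_A(NA+uN'A)$ has derivative $N'A_u$ almost everywhere.

Call $\zeta_i$ *pivotal at $u$* if the weights 0 and 1 for $\zeta_i$ give different selections when the other added points have weight $u$. Let $\Pi(u)$ be the number of pivotal indices.

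For a pivotal point, (2.1) shows that the two selections are the best set omitting $\zeta_i$ and the best set containing it. For $0\le u\le1$, one of them is therefore $A_u$, and the other is a rival of $A_u$. Condition on the other added points, and treat their contribution as an offset. Since $Q\le2R$, the probability that $\zeta_i$ is pivotal with its two selections within distance $w$ is at most $2\phi(w)/n$. Lemma 2.3, with offset $uN'$, covers the remaining pivotal points. Thus
$$\mathbb P\min(\Pi(u),S)\le S\delta(w)+2(l/n)\psi(w).$$
It remains to show that, when $A_0\ne A_1$ and $G\le S$,
$$\min(\Pi(0),S)+\min(\Pi(1),S)+2\int_0^1\min(\Pi(u),S)\,du\ge1.\tag{2.5}$$

Put $B=A_{1/2}$, and suppose first that $B\ne A_0$. For $u\le\frac12$, the criterion at $B$ falls short of its maximum by
$$e(u)=\int_u^{1/2}(N'B-N'A_s)\,ds.$$
If $e(u)<\frac12$, every added point in $B\setminus A_u$ is pivotal. Indeed, raising its weight to 1 makes $B$ beat $A_u$, while lowering it to 0 leaves $A_u$ selected. For such $u$,
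$$\min(\Pi(u),S)\ge N'B-N'A_u.$$
If $e(0)<\frac12$, the first term in (2.5) is at least 1. Otherwise, integration over $\{u\le\frac12:e(u)<\frac12\}$ shows that the integral in (2.5) is at least $\frac12$.

If $B=A_0$, then $B\ne A_1$. Argue in the same way for $u\ge\frac12$, with $e(u)=\int_{1/2}^u(N'A_s-N'B)\,ds$. When $e(u)<\frac12$, each added point in $A_u\setminus B$ is pivotal, because lowering its weight to 0 makes $B$ beat $A_u$ and raising it leaves $A_u$ selected. □

## 3. Empirical process bounds.

We need a maximal inequality of the offset type studied by Liang, Rakhlin and Sridharan (2015).

**3.1. LEMMA.** *Suppose a countable class $\mathscr D$ picks out at most $L$ subsets from any $2k$ points. For $0<\lambda\le1$ and either choice of sign,*
$$\mathbb P\sup_{D\in\mathscr D}\big[\pm(N_k-kR)D-\lambda kRD\big]\le3\lambda^{-1}\log L .$$

PROOF. Take an independent copy $\{\xi_i'\}$ of the sample and put $a_i=D(\xi_i)-D(\xi_i')$, so that $a_i^2\le D(\xi_i)+D(\xi_i')$. By Jensen's inequality and symmetry, the left side is at most
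$$\mathbb P\sup_D\sum_i\big(c\,\epsilon_ia_i-\tfrac12\lambda a_i^2\big),\qquad c=1\pm\tfrac12\lambda,$$
where the $\epsilon_i$ are independent random signs. Given the samples, there are at most $L$ distinct sums. Each has exponential moment at most 1 at the exponent $\lambda/c^2$. Their expected maximum is therefore at most $c^2\lambda^{-1}\log L$. □

For a VC class, the functions $\pi_A$ will come from the following result. Haussler (1995) made a related use of an auxiliary sample to bound packing numbers.

**3.2. PREDICTION THEOREM** (Haussler, Littlestone and Warmuth, 1994). *For a class of VC dimension at most $v$ there is a rule that predicts $A(x)$ from $x$, points $Y_1,\dots,Y_m$ and the values $A(Y_1),\dots,A(Y_m)$, with the following property. For each $A$ in the class and each $R$, the probability of error is at most $2v/(m+1)$ when $x,Y_1,\dots,Y_m$ are independent with distribution $R$.*

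Condition (i) of the main theorem, applied over small steps, gives $p_s\le e^{2\kappa}p_t$ for all $s,t$. Let $\mathscr P$ consist of the distributions $R$ with $e^{-2\kappa}P_0\le R\le e^{2\kappa}P_0$. From now on $\Omega$, $\phi$, $\psi$ and $\delta$ denote suprema over $\mathscr P$. Put
$$\Gamma=1+\sup_{R\in\mathscr P}\mathbb P\sup_A\Big|\sum_{i\le n+1}\epsilon_iA(\xi_i)\Big|.$$
Symmetrization and contraction give, for $R\in\mathscr P$ and $0\le g\le2$,
$$\Omega(1)\le4\Gamma,\qquad\mathbb P\sup_A(N_n-nR)(gA)\le4\Gamma.\tag{3.3}$$

**3.4. LEMMA.** *If $\mathscr A$ has VC dimension at most $v$, then $\Gamma\le C\sqrt{nv}$. For $w\ge(\log n)/n$,*
$$\psi(w)\le Cv\sqrt{nw\log n},\qquad\delta(w)\le Cv\sqrt{(\log n)/(nw)}.$$
*The constants are universal.*

PROOF. The bound on $\Gamma$ is the standard entropy bound; see van der Vaart and Wellner (1996, Sections 2.6 and 2.14).

Put $\lambda=\sqrt{(\log n)/(nw)}$. Sauer's lemma and Lemma 3.1, applied to the sets $A\setminus B$, give
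$$\Omega(w)\le\lambda(n+1)w+Cv\lambda^{-1}\log n.$$

Take $m=\lfloor1/(2w)\rfloor$. Let $A_Y$ be the set where the prediction rule answers 1, and let $\pi_A$ be the average of $A_Y$ over an auxiliary sample $Y$ from $R$. We have $A_Y=B_Y$ unless $Y$ meets $A\triangle B$. Hence (i) of Lemma 2.2 holds, and (ii) holds with $\eta=\min(1,4vw)$.

For fixed $Y$, the traces of $A\setminus A_Y$ and $A_Y\setminus A$ on $2k$ points are determined by the trace of $A$ on $2k+m$ points. Apply Lemma 3.1 to these two classes and then average over $Y$. This gives (iii) with
$$H=4\lambda(n+1)vw+Cv\lambda^{-1}\log n.$$
Also $\eta\,\Omega(1)\le C\sqrt{vw}\sqrt{nv}$. The bound on $\psi$ follows, and summation of a geometric series gives the bound on $\delta$. □

**3.5. LEMMA.** *If $\mathscr A$ is $P_0$-Donsker, then $\Gamma=O(\sqrt n)$, $\delta(w)\to0$ for each fixed $w>0$, and*
$$\lim_{w\to0}\limsup_{n\to\infty}n^{-1/2}\psi(w)=0.$$

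PROOF. We use three standard consequences of the Donsker property (van der Vaart and Wellner, 1996, Section 2.3). The class is totally bounded in $L^1(P_0)$. The expected supremum of its symmetrized counting process is $O(\sqrt n)$. The corresponding expectation over differences with $P_0(A\triangle B)\le w$, divided by $\sqrt n$, tends to zero as $n\to\infty$ and then $w\to0$.

These bounds extend uniformly to $\mathscr P$. With $c=e^{2\kappa}$, the measure $P_0$ is a mixture that gives weight $1/c$ to $R$. A sample of size $\lceil c(n+1)\rceil$ contains at least $n+1$ points from that component with probability at least $\frac12$. By Jensen's inequality, discarding the other points cannot increase the expected supremum of a symmetrized process. Thus $\Gamma=O(\sqrt n)$, and the displayed limit holds with $\Omega$ in place of $\psi$. Also $\delta(w)\le6\psi(1)/(nw)\le C\Gamma/(nw)\to0$.

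To handle $\phi$, take an $\eta$-net $D_1,\dots,D_m$ from $\mathscr A$ in $L^1(P_0)$. Let $\pi_A$ be the average of the $D_i$ with weights proportional to $(2\eta-P_0(A\triangle D_i))_+$. These weights have sum at least $\eta$, so $|\pi_A-\pi_B|\le2mP_0(A\triangle B)/\eta$. For all sufficiently small $w$, Lemma 2.2 gives
$$\phi(w)\le4\Omega(2c\eta)+64c\eta\,\Omega(1).$$
Divide by $\sqrt n$, let $n\to\infty$, and then let $\eta\to0$. □

## 4. Lower bounds.

Let $V(t,r)$ be the total variation distance between the distributions of $\hat A_n$ under $P_t$ and $P_{t+r}$. Integrals of $V$ run over those $t$ for which both parameters lie in $T$.

**4.1. LEMMA.** *Assume* (i) *and* (ii) *of the main theorem. For $n\ge8$, $0<\kappa r\le1/16$, $S\ge1$ and $w>0$,*
$$\int V(t,r)\,dt\le C\kappa\Big[\frac{nr^2+r\Gamma}{S}+S\delta(w)+r\psi(w)+r\Big],$$
*with $C$ universal.*

PROOF. Put $\rho=\kappa r$ and $R=\frac12(P_t+P_{t+r})$. Write $P_-=P_t$ and $P_+=P_{t+r}$. By (i), $P_\pm$ has density $1\pm\rho h$ with respect to $R$, where $|h|\le1$. Let $Q_\pm$ have density $1\pm h$. Then
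$$P_\pm=(1-\rho)R+\rho Q_\pm,\qquad Q_++Q_-=2R.$$

Couple the two samples by marking each index independently with probability $\rho$. At an unmarked index use a common observation from $R$. At a marked index use observations from $Q_+$ and $Q_-$. Let $l$ be the number of marks, and let $N'_\pm$ count the marked observations. Write $A_0$ for the selection from the common observations and $A_\pm$ for the selections from the full samples. Put $G_\pm=N'_\pm A_\pm-N'_\pm A_0$. Theorem 2.4, applied conditionally on the marks, gives
$$V(t,r)\le\mathbb P\{l>n/8\}+S^{-1}\mathbb P(G_++G_-)+8S\delta(w)+16\rho\psi(w).$$
The first term is at most $8\rho$. We must bound the second.

Let $R^*=\sup_ARA$. Since $A_0$ maximizes the common count, the conditional expectation of $R^*-RA_0$ given $l$ is at most $8\Gamma/n$ when $l\le n/2$. Also $\mathbb P\,l\{l>n/2\}\le16\operatorname{var}(l)/n\le16\rho$. Therefore
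$$\mathbb P(N'_+A_0+N'_-A_0)=2\mathbb P(l\,RA_0)\ge2n\rho R^*-C\rho\Gamma.$$

Given one full sample, an observation at $x$ is marked with probability $\rho g_\pm(x)$, where $g_\pm=dQ_\pm/dP_\pm\le2$. By (3.3),
$$\mathbb PN'_\pm A_\pm\le n\rho\,\mathbb PQ_\pm A_\pm+4\rho\Gamma\le n\rho\big[R^*\pm\mathbb PR(hA_\pm)\big]+4\rho\Gamma.$$
Define $f_t(x)=\mathbb P_t\{x\in\hat A_n\}$. The last two displays yield
$$\mathbb P(G_++G_-)\le\tfrac12n\int(p_{t+r}-p_t)(f_{t+r}-f_t)+C\rho\Gamma.$$

Integrate over $t$, shifting the variable in the term that contains $f_{t+r}$. Away from the ends of $T$, the function $f_t$ is then paired with a second difference of $p_t$, which contributes at most $\kappa r^2$ by (ii). Each end has length $r$ and contributes at most $2\kappa r^2$, because $\int|p_{t+r}-p_t|\le2\kappa r$. Thus the integral of $\mathbb P(G_++G_-)$ is at most $C\kappa(nr^2+r\Gamma)$. □

**4.2. COROLLARY.** *Under the same assumptions on the model, for a class of VC dimension at most $v$,*
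$$\int V(t,r)\,dt\le C\kappa r(nv^2\log n)^{1/3}\qquad\text{if }n\ge2\text{ and }\sqrt{v/n}\le r<1.$$
*For a $P_0$-Donsker class, $\int V(t,M/\sqrt n)\,dt\to0$ for each $M>0$.*

PROOF. In the VC case put $w=(nv^2\log n)^{-1/3}$ and $S=nrw$. We may assume $\kappa r/w\le1/16$, for otherwise the assertion is trivial. Then $\kappa r\le1/16$, $n\ge8$, $w\ge r\ge(\log n)/n$ and $S\ge nr^2\ge1$. Lemma 3.4 gives
$$r\Gamma\le Cnr^2,\qquad\psi(w)\le C/w,\qquad\delta(w)\le C/(nw^2).$$
Every term inside the brackets in Lemma 4.1 is therefore at most $Cr/w$.

In the Donsker case, $nr^2+r\Gamma$ stays bounded. Use Lemma 3.5, letting $n\to\infty$, then $w\to0$, and then $S\to\infty$. □

PROOF OF THE MAIN THEOREM. Write $q(t)$ for the integrand of $I_n(\varepsilon)$. The closed intervals of radius $\varepsilon$ about the points $t+3i\varepsilon$, for $0\le i<k$, are disjoint. Hence
$$\sum_{i<k}q(t+3i\varepsilon)\le1+\sum_{0<i<k}V(t,3i\varepsilon).$$
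If $3k\varepsilon<1$, integration gives
$$I_n(\varepsilon)\le\frac1k+3k\varepsilon+\max_{0<i<k}\int V(t,3i\varepsilon)\,dt.$$
If $3k\varepsilon\ge1$, the second term alone is an upper bound.

For a VC class we obtain $I_n(\varepsilon)\le1/k+Ckx$, where $x=\kappa\varepsilon(nv^2\log n)^{1/3}$. We may assume $x\le1$, and we take $k=\lceil x^{-1/2}\rceil$. For a Donsker class we obtain $\limsup I_n(M/\sqrt n)\le1/k$ for every $k$. □

## 5. Maxima over a Gaussian tree.

The class for Theorem 1.2 refines its estimate in stages, with many competing copies of each possible correction. The limiting process is a version, with drift, of the generalized random energy model of Derrida (1985).

For a large integer $j$, put
$$K=\lfloor\tfrac12\log_2j\rfloor,\qquad x_k=2^{k^2},\qquad M_k=2^{\lfloor j2^{-k}/4\rfloor}.$$
Put $\alpha_k=2^{-k-1}$ for $0\le k<K$ and $\alpha_K=2^{-K}$. These weights sum to 1.

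Build a tree with its root at level $K$, its leaves at level 0 and a real label $y(a)$ at each node. A node $a$ at level $k+1$ has $M_k$ children for each label $y\in y(a)+\frac12x_k\mathbb Z$ with $|y-y(a)|\le x_{k+1}$. There are at most $4^{k+2}$ such labels, so the tree has at most $2^{j/2+o(j)}$ nodes.

All labels below a node at level $k$ lie within $2x_k$ of its label. If a node at level $k+1$ has $|y|\le x_{k+1}$, some path below it has $|y|\le x_i/4$ at every level $i\le k$. For such paths we will use the inequality
$$\sum_{i\le k}\alpha_i(x_i/4)^2\le\alpha_kx_k^2/8\qquad(k\le K).\tag{5.1}$$

Attach independent standard normal variables $Z_a$ to the nodes. Give the leaf $a_0$, with ancestors $a_1,\dots,a_K$, the *score*
$$\sum_{k<K}\big(\sigma_kZ_{a_k}-\alpha_ky(a_k)^2\big),\qquad\sigma_k^2=\mu jx_{k+1}.$$

**5.2. LEMMA.** *Suppose $\mu$ stays in a compact subset of $(0,\infty)$ and the root has $|y|\le x_K$. As $j\to\infty$, the largest $|y(a_0)|$ among leaves whose scores are within 1 of the maximum is $O_p(1)$.*

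PROOF. Write $\bar\Phi$ for the normal tail function and $\chi$ for its increasing hazard rate. For $k<K$ define
$$\bar\Phi(q_k)=1/M_k,\qquad s_k=\sigma_k/\chi(q_k),$$
and put $X_a=\sigma_k(Z_a-q_k)$ at level $k$. Uniformly in $k$, we have $\chi(q_k)^2\sim q_k^2\sim2\log M_k$, and these quantities exceed a positive multiple of $\sqrt j$. Thus $s_k$ is of exact order $(2^kx_{k+1})^{1/2}$, and $s_k/s_{k-1}\sim2^{k+1}$. Take $j$ so large that $s_k/s_{k-1}\ge2^k$ and $\chi(2q_k)\le3\chi(q_k)$.

Concavity of $\log\bar\Phi$ gives
$$\mathbb P\{X_a>ys_k\}\le e^{-y}/M_k\qquad\text{for all real }y.\tag{5.3}$$
For $0\le y\le K$, the hazard rate on $[q_k-y/\chi(q_k),q_k]$ exceeds $\chi(q_k)/2$. It follows that
$$\mathbb P\{\text{the maximum of }M_k\text{ copies of }X_a\text{ is below }-ys_k\}\le\exp(-e^{y/2}).\tag{5.4}$$

Let $\ell(a)$ be the least value of $\sum\alpha_iy^2$ along a path from $a$ to a leaf, with $a$ included. Let $e(a)$ be the excess of $\ell(a)$ over the least value of $\ell$ among the children of the same parent. Apart from an additive constant, the score of a leaf is $\sum_{k<K}(X_{a_k}-e(a_k))$. Each node at level $k+1$ has at least $M_k$ children with $e=0$. Define $U=0$ at the leaves and
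$$U(a)=\max_{b\text{ child of }a}\,[X_b-e(b)+U(b)].$$

For a node $a$ at level $k$, with $1\le k<K$, we claim that
$$\mathbb P\{U(a)>ys_{k-1}\}\le16^{k+2}e^{-y},\qquad\mathbb P\{U(a)<-2ks_{k-1}\}\le k\exp(-e^{k/2}).\tag{5.5}$$
The first inequality implies
$$\mathbb P\exp(\lambda U(a)_+/s_{k-1})\le16^{\lambda(k+2)}/(1-\lambda)\qquad(0<\lambda<1).\tag{5.6}$$
It holds at level 1 by (5.3). If it holds at level $k$, then (5.3), together with (5.6) at $\lambda=\frac12$, gives it at level $k+1$ with the constant $4^{k+2}\cdot2\cdot4^{k+2}\le16^{k+3}$. For the second inequality, descend from $a$ by always choosing the child with largest $X$ among those with $e=0$. Apply (5.4) with $y=k$ at each level, and use $\sum_{i<k}s_i\le2s_{k-1}$.

Define the *greedy path* from the root by letting $a_k$ maximize $X_b-e(b)$ among the children of $a_{k+1}$. The choice of a node uses none of the variables below it. For $3\le k<K$ we bound two kinds of failure, conditionally on $a_{k+1}$.

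The first is that $|y(a_{k+1})|\le x_{k+1}$ but $|y(a_k)|>x_k$. By (5.1), every child with such a label has $e\ge\alpha_kx_k^2/2$. By (5.3) and (5.4), the probability is at most
$$\exp(-e^{k/2})+4^{k+2}\exp\big(k-\alpha_kx_k^2/(2s_k)\big).$$
This is summable in $k$, uniformly in $j$, because $\alpha_kx_k^2/s_k$ is of order $2^{(3k^2-5k)/2}$.

The second is that some leaf below another child $b$ has a score at least as large as the best score below $a_k$, minus 1. Apart from the lower tail event in (5.5), this requires
$$z_b-d_b\le Z_b\le z_b,\qquad d_b=\big(2ks_{k-1}+1+U(b)_+\big)/\sigma_k,$$
where $z_b$ is the value that $Z_b$ must exceed for $b$ to be the greedy choice. The variables $Z_b$, $z_b$ and $d_b$ are independent, and $\sum_b\mathbb P\bar\Phi(z_b)=1$. Treating $z\le2q_k$ and $z>2q_k$ separately, we find for $d\ge0$ that
$$\bar\Phi(z-d)-\bar\Phi(z)\le(e^{3\chi(q_k)d}-1)\bar\Phi(z)+e^{3\chi(q_k)d}\,\bar\Phi(2q_k).$$
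By (5.6), $\mathbb Pe^{3\chi(q_k)d_b}\le1+Ck2^{-k}$. Also $M_k\bar\Phi(2q_k)\le e^{-q_k^2}$. Summing over $b$, we bound the probability of the second failure by
$$k\exp(-e^{k/2})+Ck2^{-k}+C4^ke^{-q_k^2}.$$
The sum of the last term over $k<K$ tends to zero with $j$.

Thus the probability of any failure at levels $k\ge m$ is at most $\varepsilon_m+o(1)$, where $\varepsilon_m\to0$. If there is no such failure, every leaf within 1 of the maximum lies below the greedy node $a_m$, and $|y(a_m)|\le x_m$. Every such leaf has $|y|\le3x_m$. □

## 6. Examples.

**6.1. EXAMPLE.** Let $p_t(x)=p(x-t)$, where $\log p$ is Lipschitz and $p'$ has bounded variation. The logistic, Cauchy and Laplace densities qualify. Conditions (i) and (ii) hold. For an open window, the largest count over all translates is attained at a rational translate. Hence no open window whose translates form a VC class makes every version of Chernoff's estimator converge faster than $(n\log n)^{-1/3}$. The bound holds for finite $n$, so the window may change with $n$, provided the VC dimension stays bounded.

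For the normal family, condition each observation on $|x|\le3\sqrt{\log n}$. This changes the distribution of the sample by $o(1)$ in total variation and gives $\kappa=O(\sqrt{\log n})$. The main theorem then excludes errors of order $o_p(n^{-1/3}(\log n)^{-5/6})$ outside a null set of parameters.

**6.2. EXAMPLE.** The maximum score estimator maximizes the number of correctly classified observations. Consider a logistic regression with bounded regressors, whose coefficient vector follows a twice continuously differentiable curve indexed by $t$. Conditions (i) and (ii) hold. The bound $(n\log n)^{-1/3}$ applies when half spaces are replaced by any countable VC class of classifiers, with ties broken in a fixed order. It also applies after any deterministic transformation of the selected classifier.

**6.3. EXAMPLE.** We prove Theorem 1.2. An observation is a pair $(z,u)$, where $z=\pm1$ has mean $t$ and $u$ is independent of $z$ and uniform on $[0,6)$. Conditions (i) and (ii) hold with $\kappa=1$.

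For an interval $I$ and an affine function $f$ with $0\le f(\pm1)\le|I|$, define
$$I[f]=\{(z,u):0\le u-\inf I<f(z)\}.$$
Then $P_tI[f]=f(t)/6$. Put $h_\tau(z)=2\tau z-\tau^2$, so that $h_\tau(t)=t^2-(\tau-t)^2$.

*The class.* For each $j\ge j_0$, take the tree of Section 5 with root label zero. Define
$$n_j=8^j/j,\qquad d_j=2^{-j}x_K,\qquad\gamma_j=(2^{-j/2}/n_j)^{1/2},$$
$$w_k=4\cdot2^{-j}x_{k+1},\qquad W_j=\sum_{k<K}w_k\le8d_j.$$
Note that $d_j=2^{-j+o(j)}$. Give each node $a$ at level $k<K$ an interval $I_a$ of length $2w_k$. These intervals have total length at most $2^{-j/2+o(j)}$. Also take two strips $E_j$ and $F_j$, each the product of $\{-1,1\}$ with an interval, of lengths $2^{-j/2}$ and $2^{-j/2}+W_j+\gamma_j$. For large $j_0$, all these intervals, for all $j$, fit disjointly inside $[4,6)$.

With $I=[0,4)$, the class contains the sets
$$B_\tau=I[3+h_\tau]\cup\bigcup_jF_j\qquad(|\tau|\le1),$$
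and we put $\theta(B_\tau)=\tau$.

It also contains the sets of *generation $j$*, for each $j\ge j_0$. Choose a starting value $\tau\in\frac12d_j\mathbb Z$ with $|\tau|\le\frac34$, and a path $a_K,\dots,a_0$ from the root to a leaf. Put $\tau_k=\tau+2^{-j}y(a_k)$ and
$$A^\circ=B_\tau\cup\bigcup_{k<K}I_{a_k}\big[w_k+(1-2^{-k-1})(h_{\tau_k}-h_{\tau_{k+1}})\big].$$
This is well defined, because $|\tau_k|\le1$ and $|h_{\tau_k}-h_{\tau_{k+1}}|\le w_k$ at $\pm1$. The corresponding member of the class is
$$A=(A^\circ\setminus F_j)\cup E_j,\qquad\theta(A)=\tau_0.$$
The set $A$ determines its generation, starting value and path. Summation by parts gives
$$6(P_tA-P_tB_t)=-\gamma_j-\sum_{k\le K}\alpha_k(\tau_k-t)^2,\tag{6.4}$$
while $6(P_tB_\tau-P_tB_t)=-(\tau-t)^2$. Thus $B_t$ is the unique population maximizer.

To check the VC property, fix $m$ points. At most $m$ generations have one of these points over their intervals. Within a generation, the occupied intervals along a path are determined by the lowest occupied node on that path, for which there are at most $m+1$ possibilities. Once these choices are made, membership of each point is decided by the sign of a polynomial of degree at most 2 in $\tau$. The sets $A$, $A^\circ$ and $B_\tau$ therefore pick out $O(m^3)$ subsets.

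*The generation of a maximizer.* Fix $t$, write $N$ for the sample count, and put $\nu=n/6$. For $A$ in generation $j$, write $NA-NB_t=Y_j+D(A)$, where
$$Y_j=NE_j-NF_j+\nu W_j,\qquad D(A)=NA^\circ-NB_t-\nu W_j.$$
We have $P_t(A^\circ\triangle B_t)\le3(|\tau-t|+d_j)$. Lemma 3.1 with $\lambda=n^{-1/3}$ gives, uniformly over all generations,
$$\Big|D(A)+\nu\sum_{k\le K}\alpha_k(\tau_k-t)^2\Big|\le3n^{2/3}(|\tau-t|+d_j)+O_p(n^{1/3}\log n).\tag{6.5}$$
The weighted sum is at least $(|\tau-t|-2d_j)_+^2$. Hence
$$D(A)\le9n^{2/3}d_j+O_p(n^{1/3}\log n).$$
In the same way, $\sup_\tau(NB_\tau-NB_t)=O_p(n^{1/3}\log n)$; almost surely this supremum may be taken over rational $\tau$.

Define $J$ by $n_J\le n<n_{J+1}$, and put $u_n=\nu\gamma_J=n^{5/12+o(1)}$. The upper bound on $D(A)$ is $o_p(u_n)$ uniformly for $j\ge J$, and $o_p(\nu\gamma_j)$ uniformly for $j<J$. For fixed $j-J$, (6.5) also shows that the largest $D(A)$ in generation $j$ is at least $-o_p(u_n)$.

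The variable $Y_j$ has mean $-\nu\gamma_j$ and variance at most $3\nu2^{-j/2}$. Chebyshev's inequality gives
$$\mathbb P\{Y_{J-i}>-\tfrac12\nu\gamma_{J-i}\}\le C4^{-i},\qquad\mathbb P\{Y_{J+i}>\varepsilon u_n\}\le C\varepsilon^{-2}2^{-i/2}.\tag{6.6}$$
For fixed $m$, the standardized variables $Y_J,\dots,Y_{J+m-1}$ converge to independent normals. For large $n$, each $Y_{J+i}$ in this range has standard deviation at least $2^{-m/4}u_n$, and its mean lies within one standard deviation of zero. Their maximum therefore exceeds $2^{-m/4}u_n$ with probability at least
$$1-(1-\bar\Phi(2))^m-o(1).$$
Choose $m$ large, and then sum (6.6) over large $i$ with $\varepsilon=\frac12\,2^{-m/4}$. It follows that, with probability tending to 1, no $B_\tau$ maximizes the count, and that the generations of all maximizers are $J+O_p(1)$.

It is now enough to study the maximizers within generation $j$ when $j-J$ is fixed. In that case $2^{-j}$ is of exact order $(n\log n)^{-1/3}$.

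*The starting value.* There is a set $A^*$ in generation $j$ with $|\tau_k-t|\le2^{-j}x_k/4$ at every level. If $A$ has $|\tau-t|>d_j$, then (5.1) and (6.5) give
$$NA-NA^*\le-\tfrac78\nu\alpha_K|\tau-t|^2+12n^{2/3}|\tau-t|+O_p(n^{1/3}\log n).$$
Here $\alpha_K\ge j^{-1/2}$, while $n^{1/3}d_j$ is of order $j^{-1/3}x_K$, which grows faster than every power of $j$. With probability tending to 1, the right side is negative for all such $A$. At most five starting values remain, and we may treat them separately.

*The path.* Fix one of these values. Up to a term common to all paths, $NA$ is a sum of counts attached to the nodes of the path. The sets being counted are disjoint, and their total probability tends to zero. With probability tending to 1, the counts can therefore be coupled to equal independent Poisson variables with the same means.

At level $k$ each mean is $\nu w_k+O(nd_j^2)$, where $\nu w_k=n^{2/3+o(1)}$ and $nd_j^2=n^{1/3+o(1)}$. The standard deviation consequently differs from $\sqrt{\nu w_k}$ by at most $n^{o(1)}$. By the $L^1$ Berry–Esseen inequality (Esseen, 1958), a Poisson variable can be coupled with a normal variable of the same mean and variance so that the expected absolute difference is bounded by a universal constant. Couple independently at all nodes. There are at most $n^{1/6+o(1)}$ of them, so replacing every centered count by $\sqrt{\nu w_k}\,Z_a$ incurs a total error of $O_p(n^{1/6+o(1)})$.

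This error is negligible compared with $\nu4^{-j}=n^{1/3+o(1)}$. Put $y_k=2^j(\tau_k-t)$. By (6.4), uniformly over paths and up to a common additive term,
$$\frac{NA}{\nu4^{-j}}=\sum_{k<K}\big(\sigma_kZ_{a_k}-\alpha_ky_k^2\big)+o_p(1),\qquad\sigma_k^2=\frac{24n_j}{n}\,jx_{k+1}.$$
The $y_k$ are the labels of a tree from Section 5 with $|y_K|\le x_K$, and $24n_j/n$ stays in a compact subset of $(0,\infty)$. With probability tending to 1, every maximizer of the count comes within 1 of the maximum Gaussian score. Lemma 5.2 gives $y_0=O_p(1)$, uniformly over these maximizers. That is,
$$\theta(A)-t=2^{-j}y_0=O_p\big((n\log n)^{-1/3}\big).$$
The same argument applies to the countable class obtained by deleting the sets $B_\tau$. □
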